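# The limits of low dimensional structure in semi-private learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Pinto, Sanyal and Yang save private labels by using public unlabelled data and a compatibility assumption to find a low dimensional representation. We ask how much of the possible saving this strategy can obtain.

For their disjunction compatibility we prove a converse that holds on every marginal distribution. Fix the target error α, and suppose that the disjunctions violating compatibility with probability at most τ need p dimensions to be approximated to squared error 12α. Consider a purely ε-private learner that tolerates violation probability Lτ ≤ α, where L lies between a large constant and a small multiple of log p. It needs 2^{Ω(L)} log(p)/ε labels, even if it knows the marginal. Once L is a large multiple of log p, it needs Ω(p/ε) labels, even under approximate privacy with δ ≤ ε.

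We then construct marginals on which (2^{O(L)} log p + L^{O(L)})/ε labels suffice. So the optimal trade-off is 2^{Θ(L)} log(p)/ε when p is large compared with L, and for each fixed L the best representation can be exponentially larger than the number of labels needed. For exact margin compatibility, we give an example in which the exponential gap survives every positive relaxation of the margin.

## 1 Introduction

In Semi-Private Learning (SPL), a learner receives public unlabelled examples and private labelled ones, and must satisfy Differential Privacy (DP) for the latter [1, 6]. Hu et al. [12] study SPL under the compatibility assumptions of Balcan and Blum [2]. Both of their learners first compress the data using the public sample, and then train privately on the compressed data.

Their first result assumes that no example contains both a variable of the target disjunction and a variable outside it. Variables that occur together can then be merged. If Z components remain, about Z/(αε) labels give error α. Their second result uses Principal Component Analysis for large-margin halfspaces with nearly low rank covariance. They propose low dimensional structure as the general reason why unlabelled data helps private learning.

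This proposal suggests a converse: if compatibility makes a problem cheap to learn, must the problem have a low dimensional representation? For exactly compatible disjunctions the question is easy, because every union of components is a possible target. Exact compatibility is fragile, however. An arbitrarily small mass of exceptional examples can join all the components.

We therefore allow compatibility to fail with probability τ, and compare two quantities. The first is the dimension p of the best linear representation of all τ-compatible disjunctions. The second is the number of labels needed by the best learner of any kind for all Lτ-compatible disjunctions. We call L the *slack*. It lets us ask whether a learner's advantage over dimension reduction survives when the learner must tolerate more violations.

**Contributions** The following statements are for fixed accuracy and Lτ ≤ α.

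- We prove a lower bound for every marginal (Theorem 1). For 2 ≤ q ≤ cp and slack C log q, a purely private learner needs Ω(q log(p/q)/ε) labels. Here c and C depend only on the accuracy. The bound runs from log(p)/ε at constant slack to p/ε at logarithmic slack.
- We construct marginals that match this bound, up to the constant multiplying the slack, when p is large compared with L (Theorem 2). On one of them, with d variables and fixed slack, O(log log d/ε) labels suffice, while any accurate partition into components has at least √d parts.
- For exact margin compatibility, we give a marginal on which O(log(1/γ)/ε) labels suffice at every positive margin. Yet every representation of its margin-γ classifiers needs Ω(1/γ²) dimensions (Theorem 3).

One gap remains. The slack at which dimension reduction becomes optimal lies between log p/log log p and log p, up to constants, and we do not determine it more exactly. All results concern sample size. We make no claims about running time.

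## 2 Related work and Preliminaries

**Semi-Private Learning** Beimel et al. [6] and Alon et al. [1] give distribution-free bounds in terms of VC dimension. Pinto et al. [21] develop the halfspace result of [12], and Ullah et al. [23] prove worst-case limits for convex learning with public data. Our lower bound instead applies to each marginal separately.

**Semi-Supervised Learning** For a known marginal, covering numbers govern the number of labels needed [8]. Balcan and Blum [2] apply this to compatible hypotheses, and Chaudhuri and Hsu [9] prove related bounds for label privacy. Balcan et al. [3] give efficient semi-supervised learners for disjunctions. When each example has two active variables, the marginal is a weighted graph and the nearly compatible disjunctions are its small cuts. HaoChen et al. [11] analyse contrastive learning in such a graph model and give sufficient conditions for linear probing to succeed.

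**Dimension complexity** A class can be easy to learn and still have no low dimensional linear representation [7, 14, 24]. In those separations the class is chosen freely. Here only the marginal is chosen, and the learner must handle every hypothesis that is nearly compatible with it.

### 2.1 Preliminaries

An algorithm 𝒜 is (ε,δ)-DP if Pr[𝒜(D) ∈ E] ≤ e^ε Pr[𝒜(D′) ∈ E] + δ for all events E and all datasets D, D′ differing in one labelled example. We write ε-DP when δ = 0, and assume 0 < ε ≤ 1. Labels lie in {0,1}.

We identify an example in {0,1}^d with its set x ⊆ [d] of active variables. A *marginal* P is a distribution on nonempty examples. A set S ⊆ [d] defines the disjunction f_S(x) = 1{x ∩ S ≠ ∅}. We do not restrict |S|, on which the label bound of [12] does not depend.

**Definition 1** (Approximate compatibility). A set S *splits* x if x meets both S and its complement. Let ι(S) = P(S splits x), and let 𝒞_τ = {S : ι(S) ≤ τ}.

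Thus ι = 1 − χ^{DISJ} in the notation of [12], which treats τ = 0.

**Definition 2** (Learning). An algorithm *α-learns* a class from n labels if, for every target in the class, it maps n independent labelled examples to a classifier with expected error at most α. The algorithm may depend on P and may output any classifier.

An algorithm that knows P can simulate a public sample. Our lower bounds therefore hold for any amount of public data. Our examples have fixed marginals, so their learners need none. A learner with error α and failure probability β has expected error at most α + β.

**Definition 3** (Dimension). Let dim(τ,α) be the least dimension of a subspace W ⊆ L₂(P) such that dist(f_S, W)² ≤ α for every S ∈ 𝒞_τ.

A basis of W is a feature map on which a linear probe fits every target. The indicators of the components show that dim(0,0) ≤ Z. The strategy of [12] extends by a standard argument, given in Appendix A.

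**Proposition 1.** *For every P, τ and α ∈ (0,1), an ε-DP algorithm 32α-learns 𝒞_τ from O((dim(τ,α)+1) log(2/α)/(αε)) labels.*

## 3 Theoretical Results

### 3.1 Disjunction

Our first result is a converse to Proposition 1.

**Theorem 1.** *Let P be any marginal, α ∈ (0,1), and q ≥ 1 an integer. Suppose that*

$$L\ge \frac{\ln(q/\alpha)+2}{\alpha},\qquad L\tau\le\alpha,\qquad p:=\dim(\tau,12\alpha)\ge1 .$$

*Let 𝒜 α-learn 𝒞_{Lτ} from n labels, and put*

$$\Lambda=\frac{\alpha q}{2}\ln\frac{\alpha p}{22q}.$$

*(a) With no privacy assumption, n ≥ Λ.*

*(b) If 𝒜 is ε-DP, then n ≥ Λ/ε.*

*(c) If 𝒜 is (ε,δ)-DP with δ ≤ ε, and q < p/2, then n ≥ αq/(3ε).*

**Proof sketch** Fix α and a distribution on 𝒞_τ. About log q random targets partition the variables into cells. On the heavy cells, a fresh target is nearly constant. We group the light cells into at most q+1 regions and plant an independent target in each. The regions are disjoint, so in expectation all these targets together add only τ to the violation probability. The learner must therefore solve all the planted problems, and can acquire little information about a typical one. Importance sampling turns this information bound into a small subspace for each region. The full proof is in Appendix B.1.

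For fixed α and p ≥ 3, take q = ⌊p/3⌋. Part (c) gives Ω(p/ε) labels at slack O(log p), provided Lτ ≤ α. So Proposition 1 is optimal on every such marginal, up to this slack and constant factors in the error and the sample size.

The next result shows that the slack is necessary and that the shape of the bound is right.

**Theorem 2.** *Fix 0 < α ≤ 1/200. There is a constant C = C(α) with the following property. For every L ≥ 2 and every power of two p ≥ 2^{CL}, there are two marginals:*

- *the cube marginal, on d = 2^p variables;*
- *the Reed–Muller marginal, on d ≤ exp((log₂ p)^{CL}) variables.*

*Each has two active variables per example, and each has a value τ ≤ α/L for which the following hold.*

*(a) dim(τ,12α) ≥ p/2.*

*(b) An ε-DP algorithm α-learns 𝒞_{Lτ} from (2^{CL} log p + 2^{CL²})/ε labels.*

*(c) For 0 < δ ≤ 1/2, an (ε,δ)-DP algorithm α-learns 𝒞_{Lτ} from 2^{CL²}(log p + log(1/δ)/ε) labels.*

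*The cube marginal has two further properties.*

*(d) The term 2^{CL²} in (b) can be replaced by L^{CL}.*

*(e) If a map into ℝ^k lets halfspaces fit every target in 𝒞_τ with error at most 1/10, then k ≥ p/10. If a partition of the examples lets unions of parts do so, it has at least √d parts.*

**Proof sketch** The variables are the words of a binary code of length p, and an example is a pair of nearby words. The p coordinates give nearly orthogonal targets in 𝒞_τ, which forces a large dimension. On the other hand, Friedgut's argument [10] shows that every target in 𝒞_{Lτ} nearly depends on only 2^{O(L)} coordinates. Selecting those coordinates costs logarithmically many labels. The full proof is in Appendix B.2.

Part (c) shows that, under approximate DP, the bounds log p and 1/ε from Theorem 1 cannot be multiplied. For pure DP, the two theorems combine as follows. Let N(p,L) be the least number of labels from which an ε-DP algorithm α-learns 𝒞_{Lτ}, minimised over all marginals and all τ ≤ α/L with dim(τ,12α) ≥ p.

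**Corollary 1.** *Fix 0 < α ≤ 1/200. There are constants c, C > 0 such that, for C ≤ L ≤ c log p,*

$$2^{cL}\log p\ \le\ \varepsilon N(p,L)\ \le\ 2^{CL}\log p+L^{CL}.$$

*Proof.* For the lower bound, apply Theorem 1(b) with q = ⌊αe^{αL−2}⌋. In the stated range, q is exponential in L and αp/(22q) ≥ √p. For the upper bound, apply Theorem 2(a) and (d) with a power of two in [2p,4p). ∎

In particular, N(p,L) = 2^{Θ(L)} log(p)/ε whenever log p ≥ L^{CL}. Moreover, for large p, N(p,L) stays below √p/ε until L reaches order log p/log log p.

### 3.2 Linear Halfspace

Following [12], call a unit vector w *γ-compatible* with a marginal on the unit sphere if |⟨w,x⟩| ≥ γ almost surely. Slack now means lowering γ. The analogue of Theorem 1 fails.

**Theorem 3.** *Let d ≥ 2 and γ = 1/(3√d). There is a marginal on the unit sphere of ℝ^d with the following properties.*

*(a) For every γ′ ∈ (0,γ], the γ′-compatible vectors define exactly 2d classifiers. For every α ∈ (0,1), an ε-DP algorithm α-learns them from O(log(d/α)/(αε)) labels.*

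*(b) If a map into ℝ^k lets halfspaces fit every γ-compatible classifier with error at most 1/10, then k ≥ 1/(90γ²).*

**Proof sketch** We place a box in each orthant. The boxes are wide enough that any hyperplane through the origin avoiding them separates them as a coordinate hyperplane does. The coordinate signs are independent, which rules out a small representation. See Appendix C.

### 3.3 Comparison with existing works

**Comparison with dimension reduction [12, 20, 21]** Theorems 2(e) and 3(b) cover all feature maps, including nonlinear ones chosen with full knowledge of the marginal. At constant error, a random projection already reaches O(1/γ²) dimensions without seeing any data. On the marginal of Theorem 3, public data therefore improves the dimension by at most a constant factor, although compatibility improves the label count exponentially. That marginal has covariance I/d, so it does not contradict the low rank results of [12, 21].

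These bounds also limit gradient-based probes in any dimension, by the span argument of [14, 24]. Suppose the output vector lies in the span of the n mapped training examples and one further vector that is independent of the target. This includes unprojected noisy gradient descent with fixed step sizes. The span is a random (n+1)-dimensional representation independent of the target. Our proofs use only the average error over the coordinate targets, so they apply to the best realisation of this span. Expected error 1/10 on the cube marginal thus requires n ≥ p/10 − 1.

**Comparison with covering bounds [2, 8, 9]** A cover of size M spans at most M dimensions. This relation gives a lower bound of order log p only, and for arbitrary classes it cannot be improved. Theorem 1 multiplies it by a factor exponential in the slack. The gain comes from the fact that compatible targets can be joined across regions.

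**Comparison with graph methods [4, 11, 15, 16]** For graphs, Theorem 1(c) is close in spirit to expander decomposition [16]. Our main additions are the trade-off q log(p/q) for examples of any size, and its near tightness. The graphs in Theorem 2 are known: one is the hypercube and the other is the short code graph of Barak et al. [4]. Kane and Meka [15] proved related structure theorems for cuts of the short code.

## 4 Future work and Conclusion

For disjunctions at fixed accuracy and Lτ ≤ α, low dimensional structure accounts for all label savings at logarithmic slack, and can miss an exponential saving at constant slack. For exact margin compatibility it can miss an exponential saving at every slack.

Two questions remain. First, can L^{CL} in Corollary 1 be replaced by 2^{CL}? This would close the log log p gap, and by our proof it would follow from the Fourier entropy–influence conjecture (see [18]). Second, can the number of variables in Theorem 2 be polynomial in p, rather than quasi-polynomial?

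## A Notation and standard tools

Norms of functions are L₂ norms for the underlying probability measure unless stated otherwise. Mutual information is in nats, and H₂ is the binary entropy in bits.

**Fact 1** (Finite classes [17]). *Suppose that every target is within error η ∈ (0,1) of a member of a finite class ℋ. Then an ε-DP algorithm 4η-learns the targets from O(log(2|ℋ|/η)/(ηε)) labels.*

*Proof.* Run the exponential mechanism on the number of mistakes. By multiplicative Chernoff bounds and the mechanism's guarantee, three events hold together with probability at least 1−η:

- some member has empirical error at most 3η/2;
- all members with error above 3η have empirical error above 2η;
- the selected member is within η/2 of the empirical optimum.

The selected member then has error at most 3η. ∎

**Fact 2** (Nets). *For a subspace W of dimension k and η ∈ (0,1), there is a set of at most (3/√η)^k Boolean functions with the following property. Every Boolean f with dist(f,W)² ≤ u is within error 4(u+η) of one of them.*

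*Proof.* Take a √η-net of the unit ball of W. The projection of f lies in that ball, so some net point is within squared distance u+η of f. Threshold the net points at 1/2. ∎

Proposition 1 follows from Fact 2 with u = η = α, and then Fact 1.

**Fact 3** (Counting). *Let v be uniform on {0,1}^p, and let b be a random binary vector whose expected Hamming distance from v is at most 0.11p. Then b takes at least 2^{p/2} values. If b_i = 1{⟨w_i,z⟩ > 0} for fixed vectors w_i and a random z ∈ ℝ^k, then k ≥ p/10.*

*Proof.* By subadditivity and concavity, the entropy of v given b is at most pH₂(0.11) < p/2 bits. Hence b has more than p/2 bits of entropy. Homogeneous halfspaces in ℝ^k have VC dimension k. If k < p/10, Sauer's lemma allows at most 2^{pH₂(0.1)} < 2^{p/2} patterns on w₁,…,w_p. ∎

We also use three published results.

**Fact 4** (Stable release [22]). *For any function of a dataset, there is an (ε,δ)-DP algorithm with the following guarantee. It outputs the function's value with probability at least 1−η whenever that value cannot be changed by altering C₀ log(1/(δη))/ε records. Here C₀ is absolute and δ, η ∈ (0,1/2].*

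**Fact 5** (Reed–Muller testing [5]). *There is an absolute c₁ ∈ (0,1] such that the following holds for 1 ≤ e < ℓ. If F: 𝔽₂^ℓ → 𝔽₂ has relative distance ρ from the polynomials of degree at most e, then F sums to 1 on a uniformly random affine subspace of dimension e+1 with probability at least c₁ min{2^e ρ, 1}.*

**Fact 6** (Fourier concentration [18]). *For every η > 0 there is a constant C_η such that every g: {0,1}^p → {0,1} of total influence at most L, where L ≥ 2, has all but η of its Fourier weight on at most L^{C_η L} characters.*

## B Proofs for disjunctions

### B.1 Proof of Theorem 1

The first lemma reduces the problem to random targets.

**Lemma 1.** *Suppose that for every distribution ν on 𝒞_τ there is a subspace W of dimension at most k with E_{T∼ν} dist(f_T,W)² ≤ u. Then dim(τ,2u) ≤ 2k.*

*Proof.* The space L₂(P) is finite dimensional. The operators A with 0 ⪯ A ⪯ I and tr A ≤ k form a compact convex set that contains all orthogonal projections of rank at most k. By the minimax theorem, one such A satisfies ⟨f_T,(I−A)f_T⟩ ≤ u for every T ∈ 𝒞_τ. Let Π project onto its eigenvectors with eigenvalue at least 1/2. Then Π has rank at most 2k, and I−Π ⪯ 2(I−A). ∎

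Put s = ⌈α^{-1} ln(q/α)⌉, so that s + 1/α ≤ L. The next lemma uses the bit-sampling idea of locality-sensitive hashing [13].

**Lemma 2.** *For every distribution ν on 𝒞_τ, there are a partition U, V₁,…,V_m of the variables and a partition B, X₁,…,X_{m′}, Y₁,…,Y_m of the examples, with m′ ≤ q and m+m′ ≤ q+1, such that:*

1. *P(B) ≤ sτ;*
2. *every example in an X_i is contained in U, and every example in Y_j is contained in V_j;*
3. *P(Y_j) ≤ 2/q for every j;*
4. *E_{T∼ν} Σ_i min_{c∈ℝ} ‖(f_T − c)1_{X_i}‖² ≤ α.*

*Proof.* Draw S₁,…,S_s independently from ν, and partition the variables into atoms according to their membership in these sets. Let B consist of the examples split by some S_i. Then P(B) ≤ sτ. Every other example lies within one atom. Call the set of examples within an atom its *cell*.

Let the X_i be the cells of mass greater than 1/q, and let U be the union of their atoms. Group the remaining cells greedily, closing a group once its mass reaches 1/q. Let the Y_j be these groups, and let the V_j be the corresponding unions of atoms. All but at most one of the X_i and Y_j have mass at least 1/q. This proves the counts and properties 1–3.

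For property 4, let ρ(x,x′) = Pr_{T∼ν}[f_T(x) ≠ f_T(x′)]. Draw x and x′ independently from P. The variance of a Boolean function is half the probability that two independent evaluations differ. Hence

$$
\begin{aligned}
\mathbb E_T\min_c\|(f_T-c)1_{X_i}\|^2
&=\frac{\mathbb E\big[\rho(x,x')\,1\{x,x'\in X_i\}\big]}{2P(X_i)}\\
&\le \frac\alpha2P(X_i)+\frac q2\Pr[x,x'\in X_i,\ \rho(x,x')>\alpha].
\end{aligned}
$$

Two examples in one cell receive equal labels from all of f_{S₁},…,f_{S_s}. For a fixed pair with ρ > α, this has probability at most (1−α)^s ≤ α/q. Summing over i and averaging over S₁,…,S_s therefore gives at most α. Fix an outcome attaining this bound. ∎

**Proof of (a) and (b).** Fix ν and take the partitions of Lemma 2.

*Step 1: a joined target.* Draw T₁,…,T_m independently from ν and set

$$S=\bigcup_j\,(T_j\cap V_j).$$

For x ∈ Y_j we have x ∩ S = x ∩ T_j. So f_S = f_{T_j} on Y_j, and S splits such an x exactly when T_j does. No example in an X_i is split. Consequently

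$$\iota(S)\le s\tau+\sum_j P(x\in Y_j,\ T_j\text{ splits }x).$$

The Y_j are disjoint and each T_j has law ν, so the sum has expectation at most τ. By Markov's inequality, S ∈ 𝒞_{Lτ} with probability at least 1−α. Let h be the output of 𝒜 on target f_S. Its expected error is at most 2α, and thus

$$\sum_j\mathbb E\|(f_{T_j}-h)1_{Y_j}\|^2\le2\alpha. \tag{1}$$

*Step 2: the information budget.* The unlabelled examples are independent of the target, so I(T₁,…,T_m; h) ≤ n ln 2 ≤ n.

If 𝒜 is ε-DP, group privacy bounds each output probability by e^{εn} times its value on one fixed dataset. The conditional law of h then has relative entropy at most εn from a fixed distribution, so the mutual information is at most εn.

Let R > 0 be any upper bound on the mutual information. Independence of the T_j gives

$$\sum_j I(T_j;h)\le R. \tag{2}$$

It suffices to prove R ≥ Λ.

*Step 3: truncating likelihood ratios.* Let Q be the law of h. Define

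$$w_j(T,g)=\frac{\Pr[h=g\mid T_j=T]}{Q(g)},\qquad \lambda=1+\frac{2R}{q\alpha}.$$

The quantity I(T_j;h) is the expectation of w_j ln w_j − w_j + 1 under ν ⊗ Q. This integrand is nonnegative, and is at least (λ−1)w_j when w_j > e^λ. Hence Pr[w_j(T_j,h) > e^λ] ≤ I(T_j;h)/(λ−1). By (2) and property 3,

$$\sum_jP(Y_j)\Pr[w_j(T_j,h)>e^\lambda]\le\frac2q\cdot\frac R{\lambda-1}=\alpha. \tag{3}$$

*Step 4: a subspace.* We use truncated importance sampling, as in [19]. Draw h₁,…,h_M independently from Q, where M = ⌈e^λ/α⌉. Let W be the span of all the functions 1_{X_i} and h_l 1_{Y_j}. Then

$$\dim W\le(q+1)M\le 4qe^\lambda/\alpha .$$

Write w̄_j = w_j · 1{w_j ≤ e^λ}. For T in the support of ν, define

$$G_{j,T}=\frac1M\sum_{l=1}^M\bar w_j(T,h_l)\,h_l\,1_{Y_j}\in W .$$

Its mean over h₁,…,h_M is

$$\bar G_{j,T}=\mathbb E\big[h\cdot1\{w_j(T,h)\le e^\lambda\}\ \big|\ T_j=T\big]\,1_{Y_j}.$$

We have E_Q w̄_j² ≤ e^λ E_Q w_j = e^λ. Therefore

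$$\mathbb E\|G_{j,T}-\bar G_{j,T}\|^2\le e^\lambda P(Y_j)/M\le\alpha P(Y_j).$$

By Jensen's inequality,

$$
\begin{aligned}
\|f_T1_{Y_j}-\bar G_{j,T}\|^2\le\ &\mathbb E\big[\|(f_T-h)1_{Y_j}\|^2\mid T_j=T\big]\\
&+P(Y_j)\Pr[w_j(T,h)>e^\lambda\mid T_j=T].
\end{aligned}
$$

Add the variance and the squared bias, average over T ∼ ν, and sum over j. By (1) and (3), the expected squared error of Σ_j G_{j,T} on the union of the Y_j is at most 4α.

On the X_i, use the constants from property 4, at cost α. On B, use zero, at cost at most sτ ≤ α. Thus some choice of W has E_{T∼ν} dist(f_T,W)² ≤ 6α.

Since ν was arbitrary, Lemma 1 gives

$$p\le\frac{8qe^{\lambda}}\alpha\le\frac{22q}\alpha\exp\Big(\frac{2R}{q\alpha}\Big).$$

This is R ≥ Λ. ∎

**Proof of (c).** Since p > 2q, Lemma 1 provides a distribution ν for which every subspace of dimension at most q has average squared error above 6α. Apply Lemma 2 to ν. The span of the 1_{X_i} has error at most 2α + Σ_j P(Y_j). Hence Σ_j P(Y_j) > 4α.

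We finish by Assouad's method. Draw independent fair bits b₁,…,b_m, and let S be the union of those V_j with b_j = 1. Only examples in B can be split, so S ∈ 𝒞_{Lτ}. On Y_j, the label is b_j.

Let u_j be the probability, over x and b, that flipping b_j changes f_S(x). If x meets k of the sets V_j, the expected number of bits whose flip changes its label is k2^{1−k} ≤ 1. Therefore Σ_j u_j ≤ 1.

Changing one record changes the output law by at most e^ε − 1 + δ ≤ 3ε in total variation. Couple the runs for b_j = 0 and b_j = 1 by using the same unlabelled examples. Averaged over the other bits, their output laws are within total variation 3εn·u_j. The expected error on Y_j is then at least P(Y_j)(1 − 3εn·u_j)/2. Summing over j gives

$$\alpha\ge2\alpha-\frac{3\varepsilon n}{q}.$$

This proves (c). ∎

### B.2 Proof of Theorem 2

Constants in O(·) may depend on α. With c₁ from Fact 5, put

$$c_0=\frac{c_1}2,\quad \eta=\frac\alpha{500},\quad t=\Big\lceil\frac L{4c_0\eta}\Big\rceil,\quad \theta=\Big(\frac\eta{3^tL}\Big)^2,\quad K=\Big\lceil\frac{8L}\theta\Big\rceil .$$

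Then t = O(L), K = 2^{O(L)} and K ≥ t. Choose C large enough that p ≥ 32K.

**The construction.** Let V ⊆ 𝔽₂^p be a linear code and let a be a random nonzero word of V. The variables are the words of V. An example is x = {v, v+a}, where v ∈ V is uniform and independent of a.

Write ψ_I(v) = (−1)^{Σ_{i∈I} v_i}. Call a character of V *low* if it equals ψ_I for some I with |I| ≤ t. We need the following properties, for some τ ≤ 1/(4K):

- **(C1)** Pr[a_i = 1] = τ, and Pr[a_i = a_j = 1] ≤ τ² for i ≠ j.
- **(C2)** Any 4t coordinates of v are independent and uniform.
- **(C3)** Every character ψ that is not low has Pr[ψ(a) = −1] ≥ c₀tτ.

The bound on τ implies Lτ ≤ η, tτ ≤ 1/4 and τ ≤ 1/50.

For the *cube marginal*, take V = 𝔽₂^p, let a be a uniformly random standard basis vector, and let τ = 1/p. The three properties are immediate.

For the *Reed–Muller marginal*, write p = 2^ℓ, and put r = ⌈log₂(4K)⌉ and τ = 2^{−r}. Let V consist of the evaluation vectors of polynomials on 𝔽₂^ℓ of degree at most r. Let a be the indicator of a uniformly random affine subspace of codimension r. Then log₂|V| ≤ (ℓ+1)^r with r = O(L), which gives the bound on d.

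Two distinct points both lie in the subspace with probability τ(2^{ℓ−r}−1)/(2^ℓ−1) ≤ τ², which gives (C1). The dual of V consists of the polynomials of degree at most e = ℓ−r−1. It has minimum distance 2^{r+1} > 4t, which gives (C2). If ψ_I is not low, the indicator of I has relative distance greater than t/p from the dual. Fact 5 then gives Pr[ψ_I(a) = −1] ≥ c₁2^e t/p = c₀tτ, which is (C3).

**Proof of (a) and (e).** The set S_i = {v : v_i = 1} has ι(S_i) = τ. The label f_{S_i}(x) differs from v_i with probability τ/2 ≤ 0.01.

View functions of x as functions of (v,a). Suppose W is within squared distance 12α ≤ 1/16 of every f_{S_i}. Then dist(v_i,W) ≤ 0.35. The orthonormal functions ψ_{{i}} = 1−2v_i thus have squared projection at least 0.51 onto the span of W and the constants. By Bessel's inequality, dim W + 1 ≥ 0.51p. Since p ≥ 100, this proves (a).

For (e), let b_i(x) be the prediction of the halfspace, or the union of parts, that fits f_{S_i}. The expected Hamming distance between b(x) and v is at most 0.11p. Fact 3 gives k ≥ p/10 in the first case, and at least 2^{p/2} = √d parts in the second. ∎

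The upper bounds rest on the following lemma. Its proof adapts Friedgut's [10], taking derivatives along the words a.

**Lemma 3.** *Let S ∈ 𝒞_{Lτ}, and let g be its indicator on V. There is a set J of fewer than K coordinates such that g has all but 2η of its Fourier weight on the characters ψ_I with I ⊆ J and |I| ≤ t.*

*Proof.* Put D_a g(v) = g(v+a) − g(v). Then

$$\|D_ag\|_2^2=4\sum_{\psi:\ \psi(a)=-1}\hat g(\psi)^2,\qquad \mathbb E_a\|D_ag\|_2^2=\iota(S)\le L\tau. \tag{4}$$

By (C3), the weight of g outside the low characters is at most L/(4c₀t) ≤ η.

Let Π project onto the low characters. By (C2), any polynomial of degree at most t has the same second and fourth moments on V as on the full cube. Bonami's inequality therefore gives ‖Πu‖₄ ≤ 3^{t/2}‖Πu‖₂ for every u. Hölder's inequality gives ‖Πu‖₂² ≤ ‖Πu‖₄‖u‖_{4/3}. For u with values in {0,±1}, these imply

$$\|\Pi u\|_2^2\le3^t\|u\|_{4/3}^2=3^t\|u\|_2^3. \tag{5}$$

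Call a *large* if ‖D_a g‖₂² > θ, and *small* otherwise. By (4), Pr[a large] ≤ Lτ/θ. Define

$$J=\{i:\ \Pr[a_i=1,\ a\text{ large}]\ge\tau/2\}.$$

If J had K distinct elements, Bonferroni's inequality and (C1) would give

$$\Pr[a\text{ large}]\ge \frac{K\tau}2-\frac{K^2\tau^2}2\ge \frac{K\tau}4\ge\frac{2L\tau}\theta .$$

This is impossible, so |J| < K.

Now let |I| ≤ t, and suppose I contains some i ∉ J. With probability at least τ/2 − tτ² ≥ τ/4, the word a is small and i is its only nonzero coordinate in I. In that event ψ_I(a) = −1. Using (5) and then (4),

$$\tau\sum_{|I|\le t,\ I\not\subseteq J}\hat g(\psi_I)^2\ \le\ \mathbb E_a\big[1\{a\text{ small}\}\,\|\Pi D_ag\|_2^2\big]\ \le\ 3^t\sqrt\theta\,L\tau=\eta\tau .$$

The two discarded portions have total weight at most 2η. ∎

**Proof of (b) and (d).** There are at most (p+1)^K choices of J. Each gives at most M = (K+1)^t = 2^{O(L²)} characters. Apply Fact 2 in L₂(V) to each of their spans. This produces a family of subsets of V with logarithmic size

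$$K\ln(p+1)+O(M)=2^{O(L)}\log p+2^{O(L^2)}.$$

Every S ∈ 𝒞_{Lτ} differs from a member of this family on at most a 12η fraction of V.

Both variables of an example are uniform on V. So if two sets differ on a u fraction of V, their disjunctions differ with probability at most 2u. Fact 1 now gives expected error 96η ≤ α, which proves (b).

On the cube, g has total influence p·ι(S) ≤ L. Intersect the characters supplied by Fact 6 with those supplied by Lemma 3. At most M′ = L^{O(L)} characters remain, and they carry all but 3η of the weight. Given J, there are at most (M+1)^{M′} ways to choose them. The resulting family has logarithmic size

$$K\ln(p+1)+O(M'\log(M+1))=2^{O(L)}\log p+L^{O(L)}.$$

The same steps give expected error 128η ≤ α, which proves (d). ∎

**Proof of (c).** Use two disjoint samples, each of size n₀ = 2^{O(L²)}(log p + log(1/δ)/ε), with a sufficiently large constant.

From each example in the first sample, keep the label y and one of the two active variables, v, chosen uniformly. Then v is uniform on V. The function G(v) = E[y | v] has values in [0,1] and satisfies ‖G−g‖² ≤ Lτ ≤ η. By Lemma 3 and the triangle inequality, G has all but 6η of its weight on at most M low characters.

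Put κ = √(η/M). For each |I| ≤ t, let c_I be the empirical mean of yψ_I(v). By Hoeffding's inequality and a union bound over at most (p+1)^t sets, all the c_I are within κ/8 of Ĝ(ψ_I) with probability at least 1−η. On this event, Parseval's identity shows that at most 16/κ² estimates have magnitude at least 3κ/8.

Draw z uniformly from [κ/2, 3κ/4], and let 𝓘 = {I : |c_I| > z}. Put ζ = ηκ³/128. The probability that some |c_I| lies within ζ of z is at most

$$\frac{16}{\kappa^2}\cdot\frac{2\zeta}{\kappa/4}=\eta .$$

One record changes each estimate by at most 2/n₀. Outside this event, 𝓘 is therefore unchanged by any ζn₀/2 alterations. Fact 4 releases 𝓘 under (ε,δ)-DP, with failure probability at most η.

The set 𝓘 has at most 16/κ² = 2^{O(L²)} members. It includes every I with |I| ≤ t and |Ĝ(ψ_I)| ≥ κ. The span of its characters is thus within squared distance 6η + Mκ² = 7η of G, and within squared distance 14η of g.

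Apply Fact 2 to this span, pass to disjunctions as before, and apply Fact 1 to the second sample. Including the three failure events, the expected error is at most 480η + 3η ≤ α. The two stages use disjoint records, so the whole algorithm is (ε,δ)-DP. ∎

## C Proofs for linear halfspaces

**Proof of Theorem 3.** Draw σ uniformly from {−1,1}^d and, independently, u uniformly from [−1,1]^d. Put z = 2σ + u and x = z/‖z‖₂. Since 1 ≤ |z_i| ≤ 3, every vector ±e_i is γ-compatible.

Now let w be γ′-compatible for some γ′ > 0. By continuity, ⟨w,z⟩ is nonzero on each closed box 2σ + [−1,1]^d. Its range on that box is the interval with centre 2⟨w,σ⟩ and radius ‖w‖₁. Therefore

$$|\langle w,\sigma\rangle|>\|w\|_1/2\quad\text{for every }\sigma,$$

and ⟨w,x⟩ has the sign of ⟨w,σ⟩.

Order the coordinates of w by decreasing magnitude, and choose σ so that the terms w_iσ_i alternate in sign. Then |⟨w,σ⟩| ≤ max_i |w_i|. Hence some coordinate i has |w_i| > ‖w‖₁/2. That coordinate determines the sign of ⟨w,σ⟩ for every σ. So w defines the same classifier as e_i or −e_i. Fact 1 completes (a).

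For (b), the labels 1{x_i > 0} form a uniform vector in {0,1}^d. If each is fitted with error at most 1/10 by a halfspace of one k-dimensional representation, Fact 3 gives k ≥ d/10 = 1/(90γ²). ∎
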